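# A Critical Sharing Delay For Large Mean-Field LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical LQG systems that are coupled through team averages, have independent noises, and share their observations after $d$ steps. Under standard regularity assumptions, we determine how the optimal average cost per member exceeds the centralized cost as $N\to\infty$. Let $\lambda$ be the growth rate of the team average when every member runs the single-member LQG controller. If $\lambda>1$, there is a sharp threshold at $d^*=\log N/(2\log\lambda)$. For $d\le\gamma d^*$ with $\gamma<1$, the least excess cost over all policies, including nonlinear ones, is polynomially small, and an explicit stationary linear policy attains it up to a factor $1+o(1)$. For $d\ge\gamma d^*$ with $\gamma>1$, it has order $1/\log N$, the same as with no sharing. In this second regime the excess cost of stationary linear policies stays bounded away from zero. We characterize its limit for all but finitely many values of $d/d^*$ and compute it in closed form for a scalar team.

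## I. Introduction

Delayed sharing is a basic model of a team whose communication is slower than its dynamics [2]. With one step of delay, the Linear-Quadratic-Gaussian (LQG) problem has a linear solution [3]. With longer delays, members can signal through the plant and separation can fail [4]. Structural results are known for general policies [5] and for linear policies [6], but they do not evaluate the optimal cost. The best linear controller can be computed when the delay pattern is quadratically invariant [7], which requires messages to travel at least as fast as the effects of actions.

Nguyen and Malikopoulos [1] work outside this case. They fix a stationary baseline and improve the gains on private information by gradient descent. They leave open what can be gained from a larger class of improvements. Both of their examples consist of identical members coupled through team averages. For large teams of this kind, we identify when the right private gains leave essentially nothing to improve, and when every stationary linear policy falls short.

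The closest earlier results concern weakly coupled teams [8] and mean-field teams [9], [10]. In particular, Arabneydi and Mahajan [10] solve the problem in which the mean field is shared immediately, and bound the loss from not sharing it by $O(1/N)$. Over an infinite horizon, such approximation results rely on a stability condition for the team average. We do not impose this condition, and the threshold appears when the average is exponentially unstable.

Our contributions are as follows.

1. Below the critical delay, we find the optimal excess cost over all measurable policies, with its leading constant, and private gains that attain it (Theorem 4(a)).
2. Above the critical delay, we prove upper and lower bounds of order $1/\log N$ over all measurable policies (Theorem 4(b)).
3. We show that the limiting cost of the best stationary linear policy is given by an $H^2$ problem with a zero-free constraint, outside finitely many delay scalings (Theorem 7). We solve that problem for a scalar team (Corollary 8).

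Several tools come from earlier work. The parameterization around the centralized LQG controller follows [7]. Comparing a particle system with its mean-field version by relative entropy is standard in propagation of chaos [11]. The breakdown of unstable mean-field limits at times of order $\log N$ is known in kinetic theory [12]. Periodic control for simultaneous stabilization goes back to [13]. Extremal problems for zero-free functions appear in [14], [15].

## II. Problem Formulation

### A. System Model and Information Structure

A bar denotes the average over the members $k=1,\dots,N$, where $N\ge2$. The system is

$$
\begin{aligned}
X^k_{t+1}&=A(X^k_t-\bar X_t)+B(U^k_t-\bar U_t)+A_m\bar X_t+B_m\bar U_t+W^k_t,\\
Y^k_t&=C(X^k_t-\bar X_t)+C_m\bar X_t+V^k_t .
\end{aligned}\tag{1}
$$

The noises $W^k_t\sim\mathcal N(0,\Sigma_W)$ and $V^k_t\sim\mathcal N(0,\Sigma_V)$ and the initial team state are mutually independent. The matrices have arbitrary dimensions and do not depend on $N$. We call $(A,B,C)$ the *single-member system* and $(A_m,B_m,C_m)$ the *mean system*.

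For a delay $d\in\{1,2,\dots,\infty\}$, member $k$ knows its own history $(Y^k_{0:t},U^k_{0:t-1})$ and the common information

$$\Delta_t=(Y^l_{0:t-d},U^l_{0:t-d})_{l\le N}.$$

The value $d=\infty$ means that nothing is shared. The cost per member is

$$
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_k\mathbb E_\pi\big[(X^k_t)^\top QX^k_t+(U^k_t)^\top RU^k_t\big].
$$

**Assumption 1 (Regular Team).** The single-member and mean systems are stabilizable and detectable, and $Q,R,\Sigma_W,\Sigma_V\succ0$. The initial team state is centered Gaussian with the steady-state prediction covariance of the centralized Kalman filter.

This assumption holds throughout. We write $J^c_N$ for the optimal centralized cost.

We use $z$ for the unit delay and $|\cdot|$ for the Euclidean or Frobenius norm. For a real matrix series $F=\sum_{j\ge0}F_jz^j$, set $\|F\|^2=\sum_j|F_j|^2$ and $F_{<d}=\sum_{j<d}F_jz^j$. The space $H^2$ consists of the series with $\|F\|<\infty$. The symbol $\equiv$ denotes equality modulo $z^d$, or equality if $d=\infty$. The letter $c$ denotes positive constants that may change from line to line and do not depend on $N$, $d$ or the policy.

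### B. Baseline Policy

For the single-member system, let $P$ be the stabilizing solution of the control Riccati equation and $K$ the optimal state feedback gain. Put $\mathcal R=R+B^\top PB$. Let $K_f$ be the Kalman gain and $\Sigma_\nu$ the innovation covariance. The filter is

$$
\xi_t^+=\xi_t+K_f(Y_t-C\xi_t),\qquad \xi_{t+1}=A\xi_t^++BU_t,\qquad \xi_0=0. \tag{2}
$$

The single-member LQG controller is $U_t=K\xi_t^+$. Write it as $U=\Theta(z)Y$. If every member runs this controller on its own observations, the team average has closed-loop matrix

$$
A_{\rm cl}=\begin{bmatrix}A_m+B_mKK_fC_m&B_mK(I-K_fC)\\(A+BK)K_fC_m&(A+BK)(I-K_fC)\end{bmatrix}.
$$

With $\rho$ denoting spectral radius, define

$$
\lambda=\max\{1,\rho(A_{\rm cl})\},\qquad d^*=\frac{\log N}{2\log\lambda}\quad(\text{when }\lambda>1).
$$

Our baseline uses the coefficients of $\Theta$ as gains on the private residuals of [1]:

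$$
U^k_t=\big(K_N\,\mathbb E[X_t\mid\Delta_t]\big)^k+\sum_{j<d}\Theta_j\big(Y^k_{t-j}-\mathbb E[Y^k_{t-j}\mid\Delta_t]\big). \tag{3}
$$

Here $X_t$ is the team state, $K_N$ is the centralized state feedback gain, and signals vanish at negative times.

### C. Policy Classes

An *admissible* policy makes each $U^k_t$ a Borel function of the information of member $k$. It may be nonlinear, time-varying and different for each member.

A *stationary linear* policy has the form $U=\mathcal K(z)Y$, where $\mathcal K_j$ is block diagonal for $j<d$. Its order is unrestricted and its diagonal blocks may differ. Define

$$
\mathcal E(N,d)=\inf_{\text{admissible}}J-J^c_N,\qquad
\mathcal E_{\rm s}(N,d)=\inf_{\text{stationary linear}}J-J^c_N .
$$

Both are nondecreasing in $d$.

## III. Critical Delay and Stationary Limit

### A. Private and Team Coordinates

Using (2), let $\Gamma(z)$ be the linear map

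$$
(U,Y)\mapsto\big(\mathcal R^{1/2}(U-K\xi^+),\ \Sigma_\nu^{-1/2}(Y-C\xi)\big).
$$

Its state matrix is $A-AK_fC$, and that of its inverse is $A+BK$. Both are stable. Define $\Gamma_m$ in the same way from the LQG problem for the mean system, with the same $Q,R,\Sigma_W,\Sigma_V$. Put

$$
\Omega=\Gamma_m\Gamma^{-1}=\begin{bmatrix}\Omega_{11}&\Omega_{12}\\\Omega_{21}&\Omega_{22}\end{bmatrix},\qquad D=\Omega-I .
$$

Both $\Omega$ and $\Omega^{-1}$ are rational and have no poles in $|z|\le1$. An innovation does not depend on the current action, so $\Omega_{21}(0)=0$ and $\Omega_{22}(0)$ is invertible.

The block $\Omega_{22}$ is the return difference formed from coprime factors of the mean system and of $\Theta$. Thus $\det\Omega_{22}(z)$ and $\det(I-zA_{\rm cl})$ have the same zeros in $|z|\le1$ [16]. In particular, $\det\Omega_{22}$ has no zero in $|z|<1/\lambda$, and it has a zero of modulus $1/\lambda$ if $\lambda>1$.

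Define *private coordinates* $(u^k,y^k)$ and *team coordinates* $(a^k,\nu^k)$ by

$$
\begin{bmatrix}u^k\\y^k\end{bmatrix}=\Gamma\begin{bmatrix}U^k\\Y^k\end{bmatrix},\qquad
\begin{bmatrix}a^k\\\nu^k\end{bmatrix}=\begin{bmatrix}u^k\\y^k\end{bmatrix}+D\begin{bmatrix}\bar u\\\bar y\end{bmatrix}. \tag{4}
$$

Member $k$ can compute $y^k_t$ from its own history, and choosing $U^k_t$ is equivalent to choosing $u^k_t$. With $\zeta^k=\nu^k-\bar\nu$, we have

$$
\begin{bmatrix}\bar a\\\bar\nu\end{bmatrix}=\Omega\begin{bmatrix}\bar u\\\bar y\end{bmatrix},\qquad y^k=\bar y+\zeta^k,\qquad u^k-\bar u=a^k-\bar a. \tag{5}
$$

**Lemma 1 (Excess Cost).** *Under every admissible policy, the $\nu^k_t$ are independent standard Gaussian vectors, and $\nu_{0:t}$ generates the same information as $Y_{0:t}$. Let*

$$\alpha_T=\frac1{NT}\sum_{t<T}\sum_k\mathbb E|a^k_t|^2.$$

*Then*

$$
\liminf_T\alpha_T\le J-J^c_N\le\limsup_T\alpha_T, \tag{6}
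$$

$$
\frac1T\sum_{t<T}\mathbb E\Big[\frac1N\sum_k|u^k_t|^2+|\bar y_t|^2\Big]\le c\Big(\alpha_T+\frac1N\Big). \tag{7}
$$

*Proof.* Let $\Pi=\mathbf 1\mathbf 1^\top/N$. The team state matrix is $(I-\Pi)\otimes A+\Pi\otimes A_m$, and the other team matrices split in the same way. The analogue of $\Gamma$ for the whole team is therefore

$$\Gamma^N=(I-\Pi)\otimes\Gamma+\Pi\otimes\Gamma_m,$$

and (4) says that $(a,\nu)=\Gamma^N(U,Y)$. Hence $\nu$ is the normalized centralized innovation, which gives the first claim.

Let $P_N$ be the centralized Riccati solution. Completion of squares, together with independence of the filtering error and the observations, gives

$$
\text{expected total cost before }T=NT(J^c_N+\alpha_T)+\mathbb E X_0^\top P_NX_0-\mathbb E X_T^\top P_NX_T .
$$

Dropping the last term gives the upper bound in (6). If $J<\infty$, then $Q\succ0$ implies that $\mathbb E|X_T|^2$ is bounded along a subsequence. This gives the lower bound. Finally, (7) follows from (5), stability of $\Omega^{-1}$, and $\mathbb E|\bar\nu_t|^2\le c/N$. ∎

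For a power series $\varphi$ of the same size as $\Theta$, define

$$
Z(\varphi)=\Omega_{21}\varphi+\Omega_{22},\qquad \varphi_m=(\Omega_{11}\varphi+\Omega_{12})Z(\varphi)^{-1}.
$$

Also put

$$
H=\Omega_{12}\Omega_{22}^{-1},\qquad S_d=\sum_{j<d}|H_j|^2 .
$$

**Lemma 2 (Stationary Cost).** *Every stationary linear policy has the form $a=\Phi(z)\nu$ and has excess cost $\|\Phi\|^2/N$. For every $\varphi$, some stationary linear policy has excess cost*

$$
(1-1/N)\,\|\varphi_{<d}\|^2+\|(\varphi_m)_{<d}\|^2/N. \tag{8}
$$

*For $\varphi=0$ this policy is the baseline (3), whose excess cost is $S_d/N$. If $d<\infty$ and $S_d>0$, then*

$$
c^{-1}\lambda^{2d}\le S_d\le c\,d^{\,c}\lambda^{2d}. \tag{9}
$$

*Proof.* The formula

$$\Phi=(\Gamma^N_{11}\mathcal K+\Gamma^N_{12})(\Gamma^N_{21}\mathcal K+\Gamma^N_{22})^{-1}$$

is a bijection of power series, because $\Gamma^N(0)$ is invertible and block upper triangular. The truncations $\mathcal K_{<d}$ and $\Phi_{<d}$ determine each other. The cost formula follows from (6).

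The policy $u^k=\varphi y^k$ uses no sharing. By (5), it has $\Phi=(I-\Pi)\otimes\varphi+\Pi\otimes\varphi_m$. Replacing $\Phi$ by $\Phi_{<d}$ preserves $\mathcal K_{<d}$, so it gives an admissible policy with excess cost (8).

For $\varphi=0$, the difference $U^k_t-\sum_{j<d}\Theta_jY^k_{t-j}$ is determined by $\Delta_t$. Also, $a_t$ is centered and independent of $\Delta_t$, so $\mathbb E[U_t\mid\Delta_t]=K_N\mathbb E[X_t\mid\Delta_t]$. These two facts give (3).

The upper bound in (9) holds because $H$ is rational with no pole in $|z|<1/\lambda$. The lower bound is immediate if $\lambda=1$. If $\lambda>1$, the identity

$$\Omega_{22}^{-1}=(\Omega^{-1})_{21}H+(\Omega^{-1})_{22}$$

shows that $H$ has a pole of modulus $1/\lambda$. Take a minimal realization of $H$, with state matrix $A_H$ of order $n$. Controllability and observability give $\lambda^j\le|A_H^j|\le c\sum_{i=1}^{2n}|H_{j+i}|$. This proves the bound for large $d$, and enlarging $c$ covers the remaining values. ∎

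### B. Aggregate Response of an Arbitrary Policy

Fix an admissible policy and a window of $L\le d$ consecutive times, relabeled $0,\dots,L-1$. Condition on all observations before the window. This fixes the common information throughout the window, so

$$u^k_t=g^k_t(y^k_{0:t})$$

for some Borel functions $g^k_t$.

An outcome is now a value of $(\bar\nu,\zeta)$ on the window. These two vectors are independent, and $\bar\nu\sim\mathcal N(0,I/N)$. We regard signals as vectors indexed by the window and each $\Omega_{ij}$ as a block lower triangular matrix. Then

$$
\bar\nu=\Omega_{21}\bar u+\Omega_{22}\bar y+b,\qquad \bar a=\Omega_{11}\bar u+\Omega_{12}\bar y+b', \tag{10}
$$

where $b$ and $b'$ are fixed by the past. Write $|x|_r^2=\sum_tr^{2t}|x_t|^2$. For $0<\theta\le1/2$, define the event

$$
E_\theta=\Big\{\frac1N\sum_k|u^k|^2+|\bar y|^2\le\theta^2\Big\}.
$$

The next lemma shows that a team which spends little can respond only weakly to its own average, even at the scale $N^{-1/2}$. No smoothness of the policy is needed.

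**Lemma 3 (Aggregate Response).** *There is an event $G\subset E_\theta$ with $\mathbb P(E_\theta\setminus G)\le c\sqrt\theta$ such that the differences between any two outcomes in $G$ satisfy*

$$
|\delta\bar u|_r\le c\sqrt\theta\,|\delta\bar y|_r+2\theta^{1/4}N^{-1/2}\qquad(0<r\le1). \tag{11}
$$

*The constant does not depend on $\theta$, $r$, $L$ or the past.*

*Proof.* Each $\zeta^k$ has law $\mathcal N(0,\sigma^2I)$ with $\sigma^2=1-1/N$. Corresponding coordinates of distinct $\zeta^k$ have correlation $-1/(N-1)$. By Gebelein's inequality [17], or directly by Hermite expansion, square-integrable functions of two distinct $\zeta^k$ have correlation at most $1/(N-1)$ in absolute value. Therefore

$$
\operatorname{Var}\sum_kf^k(\zeta^k)\le2\sum_k\mathbb E|f^k(\zeta^k)|^2, \tag{12}
$$

where the variance of a vector is summed over its coordinates.

*Step 1: truncation.* Define

$$
\tilde g^k_t=g^k_t\,\mathbf 1\Big\{\sum_{s\le t}|g^k_s|^2\le\theta^2N\Big\},\qquad q^k_t=\sum_{s\le t}|\tilde g^k_s|^2\le\theta^2N .
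$$

For a deterministic path $x$, put

$$
m_t(x)=\frac1N\sum_k\mathbb E\,\tilde g^k_t(x+\zeta^k),\qquad v_t(x)=\frac1N\sum_k\mathbb E\,q^k_t(x+\zeta^k).
$$

Let $\tau(x)$ be the first $t$ with $v_t(x)>\theta$, or $L$ if there is none. Set

$$
m^\circ_t(x)=\mathbf 1_{t<\tau(x)}\,m_t(x),\qquad
e_t(x,\zeta)=\mathbf 1_{t<\tau(x)}\Big(\frac1N\sum_k\tilde g^k_t(x+\zeta^k)-m_t(x)\Big).
$$

Both depend on $x$ only through $x_{0:t}$. By (12), for every $x$,

$$
\mathbb E|e(x,\zeta)|^2\le2\theta/N. \tag{13}
$$

Call $(x,\zeta)$ *bad* if either of the following holds:

- $|e(x,\zeta)|^2>\sqrt\theta/N$;
- $\tau<L$ and $\frac1N\sum_kq^k_\tau(x+\zeta^k)\le\theta^2$.

For fixed $x$, the first event has probability at most $2\sqrt\theta$. In the second, the average has mean $v_\tau>\theta$ and, by (12), variance at most $2\theta^2v_\tau$. Chebyshev's inequality bounds its probability by $8\theta$. Hence $(x,\zeta)$ is bad with probability at most $10\sqrt\theta$.

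*Step 2: change of measure.* Define random paths $x^\circ$ and $x'$ by

$$
\begin{aligned}
\bar\nu&=\Omega_{21}m^\circ(x^\circ)+\Omega_{22}x^\circ+b,\\
\bar\nu&=\Omega_{21}\big(m^\circ(x')+e(x',\zeta)\big)+\Omega_{22}x'+b .
\end{aligned}
$$

These equations can be solved forward in time, since $\Omega_{21}(0)=0$ and $\Omega_{22}(0)$ is invertible. The path $x^\circ$ is independent of $\zeta$.

Given $\zeta$, the two paths have Gaussian transitions that differ only in their means. The chain rule for relative entropy and (13) give

$$
D_{\rm KL}\big(\operatorname{Law}(x^\circ,\zeta)\,\|\,\operatorname{Law}(x',\zeta)\big)=\frac N2\,\mathbb E|\Omega_{21}e(x^\circ,\zeta)|^2\le c\theta .
$$

By Pinsker's inequality and Step 1, $(x',\zeta)$ is bad with probability at most $c\sqrt\theta$. Let $G$ be the part of $E_\theta$ on which it is not bad.

On $E_\theta$, no truncation is active along the true trajectory. Comparing with (10), induction gives $x'_t=\bar y_t$ for $t\le\min\{\tau(x'),L-1\}$. If $\tau(x')<L$, the definition of $E_\theta$ then makes $(x',\zeta)$ bad. Thus on $G$ we have $x'=\bar y$ and

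$$
v_{L-1}(\bar y)\le\theta,\qquad|\bar u-m(\bar y)|\le\theta^{1/4}N^{-1/2}. \tag{14}
$$

*Step 3: smoothing.* Let $x$ be the value of $\bar y$ at an outcome in $G$. Put $\bar g=\frac1N\sum_k\tilde g^k$, and let $\omega$ be a standard Gaussian path. Then $\mathbb E|\bar g(x+\sigma\omega)|^2\le\theta$ by (14), and

$$
m(x+h)=\mathbb E\Big[\bar g(x+\sigma\omega)\exp\Big(\frac{h\cdot\omega}{\sigma}-\frac{|h|^2}{2\sigma^2}\Big)\Big].
$$

For $|h|\le1$, the derivative of the exponential in any unit direction has second moment bounded by an absolute constant. By Cauchy–Schwarz, the Jacobian of $m$ at $x+h$ has operator norm at most $c\sqrt\theta$.

Two outcomes in $G$ have $|\delta\bar y|\le1$. Integrating the Jacobian gives $\delta m=\Lambda\,\delta\bar y$, where $\Lambda$ is block lower triangular with operator norm at most $c\sqrt\theta$.

The matrix $(z^{t-s}\Lambda_{ts})$ is polynomial in $z$ and is unitarily similar to $\Lambda$ for $|z|=1$. By the maximum principle, the same norm bound holds at $z=r$. Together with (14), this proves (11). ∎

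We will average over the windows contained in $[0,T)$, with $T\ge2L$. Let $\beta_T$ be the average of the unconditional probabilities $\mathbb P(E_\theta^c)$. Markov's inequality and (7) give

$$
\beta_T\le cL\,\theta^{-2}(\alpha_T+1/N). \tag{15}
$$

### C. The Critical Delay

**Theorem 4 (Critical Delay).** *Under Assumption 1, let $N\to\infty$ and $d=d(N)$.*

*(a) Suppose $d=O(\log N)$ and $\lambda^{2d}\le N^\gamma$ for a fixed $\gamma\in(0,1)$. Then*

$$
\mathcal E(N,d)=(1+o(1))\,\frac{S_d}{N},
$$

*and the baseline (3) attains this value up to the factor $1+o(1)$.*

*(b) Suppose $\lambda>1$ and $\gamma d^*\le d\le\infty$ for a fixed $\gamma>1$. There are $c_1,c_2>0$, depending only on the model matrices and $\gamma$, such that for large $N$,*

$$
\frac{c_1}{\log N}\le\mathcal E(N,d)\le\frac{c_2}{\log N}.
$$

*The upper bound is achieved by a periodic linear policy that uses no sharing.*

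When $\lambda>1$, the hypothesis of (a) is simply $d\le\gamma d^*$. It includes every fixed delay.

*Proof of (a).* Lemma 2 gives the upper bound, and we may assume $S_d>0$. Apply Lemma 3 with

$$L=d,\qquad r=1/\lambda,\qquad\theta=N^{-(1-\gamma)/4}.$$

Remove from $G$ the outcomes with $|\bar\nu|^2>d/(N\sqrt\theta)$. They have probability at most $c\sqrt\theta$.

On the window, $\Omega_{22}^{-1}$ has operator norm at most $\kappa=c\,d^{\,c}$ with respect to $|\cdot|_r$, since it is rational with no pole in $|z|<r$. Take $\kappa\ge1$. For two outcomes in $G$, (10) gives

$$|\delta\bar y|_r\le\kappa\big(|\delta\bar\nu|+c|\delta\bar u|_r\big).$$

Since $\kappa\sqrt\theta\to0$, substitution into (11) yields

$$|\delta\bar u|_r\le c\kappa\sqrt d\,\theta^{1/4}N^{-1/2}.$$

Also by (10), $\delta\bar a-H\delta\bar\nu=(\Omega_{11}-H\Omega_{21})\delta\bar u$. Put $s=S_d/N$ and $\eta=(H\bar\nu)_{d-1}$. The vector $\eta$ is centered Gaussian with $\mathbb E|\eta|^2=s$. Taking the last time coordinate and using (9), we get

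$$
|\delta\bar a_{d-1}-\delta\eta|\le c\lambda^d\kappa^2\sqrt d\,\theta^{1/4}N^{-1/2}=o(\sqrt s).
$$

Thus $\bar a_{d-1}=x+\eta+o(\sqrt s)$ on $G$, for a fixed vector $x$.

Let $p=\mathbb P(G^c)$. If $p\le1/2$, then $\mathbb E|\eta|^4\le3s^2$ gives

$$
\mathbb E\big[|x+\eta|^2\mathbf 1_G\big]\ge\mathbb E\big[|\eta|^2\mathbf 1_G\big]-\frac{|\mathbb E[\eta\mathbf 1_{G^c}]|^2}{1-p}\ge s\,(1-4\sqrt p).
$$

The final bound is trivial if $p>1/2$. Consequently,

$$
\mathbb E|\bar a_{d-1}|^2\ge s\Big(1-o(1)-4\sqrt{\mathbb P(E_\theta^c)}\Big),
$$

uniformly over the policy, the window and the past.

Average over the past and the windows, and use $\frac1N\sum_k|a^k_t|^2\ge|\bar a_t|^2$. Jensen's inequality gives

$$
\alpha_T\ge\frac{T-d+1}{T}\,s\big(1-o(1)-4\sqrt{\beta_T}\big).
$$

Take $T\to\infty$ along a sequence attaining $\liminf\alpha_T$. If this limit exceeds $s$, there is nothing to prove. Otherwise (9) and (15) give $\limsup\beta_T\le N^{-(1-\gamma)/2+o(1)}$ along that sequence. Now (6) proves (a).

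*Proof of the lower bound in (b).* Fix $\gamma'\in(1,\gamma)$ and let $L=\lceil\gamma'd^*\rceil$, so that $L\le d$ for large $N$. Choose $r\in(\lambda^{-1},\lambda^{-1/\gamma'})$ such that $\Omega_{22}$ is invertible on $|z|=r$. Then $\sqrt N\,r^L\to0$. Apply Lemma 3 with a small fixed $\theta$.

For two outcomes in $G$, regard the differences as polynomials of degree less than $L$. Since $|\delta\bar u|,|\delta\bar y|\le1$, (10) gives

$$
\Omega_{21}\delta\bar u+\Omega_{22}\delta\bar y=\delta\bar\nu+z^Lh,\qquad\|h\|\le c. \tag{16}
$$

Parseval's identity on $|z|=r$ implies $|\delta\bar y|_r\le c(|\delta\bar\nu|+|\delta\bar u|_r+r^L)$. For small $\theta$, (11) then gives

$$
|\delta\bar u|_r\le c\big(\sqrt\theta\,|\delta\bar\nu|+r^L+\theta^{1/4}N^{-1/2}\big).
$$

Choose $z_0$ with $|z_0|=1/\lambda$ and a vector $w\ne0$ with $w^*\Omega_{22}(z_0)=0$. Evaluation at $z_0$ is bounded with respect to $|\cdot|_r$, because $|z_0|<r$. Evaluating (16) at $z_0$ and multiplying by $w^*$ gives

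$$
|w^*\delta\bar\nu(z_0)|\le c\big(\sqrt\theta\,|\delta\bar\nu|+r^L+\theta^{1/4}N^{-1/2}\big).
$$

Fix $i$ with $w_i\ne0$, and let the two outcomes differ only in coordinate $i$ of $\bar\nu_0$. The left side is then $|w_i|\,|\delta\bar\nu|$. For small $\theta$, every section of $G$ along this coordinate therefore has diameter at most $c(r^L+\theta^{1/4}N^{-1/2})$.

This coordinate is independent of the others and has density at most $\sqrt N$. Hence

$$
\mathbb P(E_\theta)\le\mathbb P(G)+c\sqrt\theta\le c\big(\sqrt N\,r^L+\theta^{1/4}\big)\le\tfrac12
$$

for a small fixed $\theta$ and all large $N$. This holds for every past, so $\beta_T\ge1/2$. By (15), $\alpha_T\ge c^{-1}\theta^2/L-1/N$. The lower bound follows from (6).

*Proof of the upper bound in (b).* Let $(u^\circ,y^\circ)=\Omega^{-1}(0,\bar\nu)$. These signals have second moments $O(1/N)$, uniformly in time. By (5),

$$
\bar y-y^\circ=-\Omega_{22}^{-1}\Omega_{21}(\bar u-u^\circ).
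$$

Take a minimal realization of this strictly causal system, of order $n$. There is a fixed linear rule lasting $2n$ steps that brings any state to zero when $u^\circ=y^\circ=0$. It observes $\bar y$ for $n$ steps with zero input, reconstructs the state, and applies $n$ deadbeat inputs.

Let every member apply this rule to its own $y^k$ in the last $2n$ steps of each period of length $L$, and set $u^k=0$ otherwise. By linearity, $\bar u$ follows the same rule applied to $\bar y$.

The state at the end of a period is then a fixed linear function of the last $2n$ values of $(u^\circ,y^\circ)$. Its second moment is $O(1/N)$. Within a period, the second moments of $\bar u_t$ and $\bar y_t$ are therefore at most $c^L/N$. Taking $L$ to be a sufficiently small multiple of $\log N$ gives $\mathbb E|\bar a_t|^2=O(N^{-1/2})$.

Finally, $a^k-\bar a$ is the same rule applied to $\zeta^k$, so its expected energy per period is at most $c$. By (6), the excess cost is at most $c/L+cN^{-1/2}$. ∎

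In the stable case, the theorem identifies the constant in the $O(1/N)$ loss.

**Corollary 5 (Stable Average).** *If $\rho(A_{\rm cl})<1$, then $\mathcal E(N,d)=(1+o(1))S_d/N$ uniformly over $1\le d\le\infty$.*

*Proof.* Here $S_d\uparrow S_\infty<\infty$. For $d\ge d_0$ we have $\mathcal E(N,d_0)\le\mathcal E(N,d)\le S_d/N$. Apply Theorem 4(a) to the delays $1,\dots,d_0$, and then let $d_0\to\infty$. ∎

### D. Stationary Linear Policies

For $0<r\le1$, define

$$
\Psi(r)=\inf\big\{\|\varphi\|^2:\ \varphi\in H^2,\ \det Z(\varphi)(z)\ne0\text{ for }|z|<r\big\}, \tag{17}
$$

with $\inf\emptyset=\infty$. This is the least single-member excess cost among controllers that keep the poles of the mean loop within radius $1/r$.

Weak convergence in $H^2$ implies locally uniform convergence in the unit disc, and $Z(\varphi)(0)=\Omega_{22}(0)$ is invertible. By Hurwitz's theorem, a finite infimum in (17) is attained. It follows that

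$$\Psi(r)>0\iff r>1/\lambda.$$

Call $r$ *regular* if $\Omega_{21}$ has its maximal rank at every point of $|z|=r$. All but finitely many $r$ are regular.

**Lemma 6 (Removing Boundary Zeros).** *Let $r$ be regular. Every $\varphi$ feasible in (17) is an $H^2$ limit of functions $\varphi'$ that are analytic on a neighborhood of $|z|\le r$ and have $Z(\varphi')$ invertible on $|z|\le r$.*

*Proof.* The real rational functions without poles in $|z|\le1$ form a principal ideal domain [16]. Write the Smith form

$$\Omega_{21}=T_0\operatorname{diag}(\Xi,0)T_1,$$

where $T_0,T_1$ are invertible over this ring and $\Xi$ is square with $\det\Xi$ not identically zero. By regularity, $\Xi$ is invertible on $|z|=r$.

Since $\Omega$ is invertible over the ring, the rows of $T_0^{-1}\Omega_{22}$ corresponding to the zero rows of the Smith form are right invertible. They therefore equal $[0\ \ I]T_2$ for some $T_2$ invertible over the ring. Up to a nonvanishing factor,

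$$\det Z(\varphi)=\det f,\qquad f=\Xi\psi+f_0,$$

where $f_0$ is fixed and $\psi$ is the leading block of $T_1\varphi T_2^{-1}$.

Suppose first that $r<1$. Then $\det f$ has finitely many zeros $z_i$ on $|z|=r$, of multiplicity at most $\mu$, say. By Hermite interpolation, there is a real matrix polynomial $h_\varepsilon=O(\varepsilon)$ of fixed degree such that

$$f+\Xi h_\varepsilon-f((1-\varepsilon)z)$$

vanishes to order $\mu$ at each $z_i$. Near $z_i$, the determinants of $f+\Xi h_\varepsilon$ and $f((1-\varepsilon)z)$ differ by $O(\varepsilon|z-z_i|^\mu)$.

On the circle of radius $\varepsilon r/2$ about $z_i/(1-\varepsilon)$, this difference is $O(\varepsilon^{\mu+1})$, while the second determinant has modulus at least $c^{-1}\varepsilon^\mu$. By Rouché's theorem, all zeros issuing from $z_i$ lie inside that circle, hence outside $|z|\le r$. No other zero enters the closed disc for small $\varepsilon$. Replace $\psi$ by $\psi+h_\varepsilon$.

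Now suppose $r=1$, and put $f_\varepsilon=f((1-\varepsilon)z)(I+h_\varepsilon)$. Since $f$ is invertible in the open disc, we can choose real polynomials $h_\varepsilon\to0$ of fixed degree so that $f_\varepsilon-f$ vanishes at the zeros of $\det\Xi$ in the disc, with their multiplicities.

Then $\psi_\varepsilon=\Xi^{-1}(f_\varepsilon-f_0)$ is analytic on the closed disc and tends to $\psi$ in $H^2$. For small $\varepsilon$, the matrix $f_\varepsilon$ is invertible there. Replace $z$ by $(1-\varepsilon)z$ in the other blocks of $T_1\varphi T_2^{-1}$. ∎

**Theorem 7 (Stationary Limit).** *Under Assumption 1, suppose $N\to\infty$ and $N^{-1/(2d)}\to r\in(0,1]$, where $N^{-1/(2d)}=1$ if $d=\infty$. Then*

$$\liminf\mathcal E_{\rm s}(N,d)\ge\Psi(r).$$

*If $r$ is regular, then $\mathcal E_{\rm s}(N,d)\to\Psi(r)\in[0,\infty]$.*

If $\lambda>1$ and $d/d^*\to\gamma\in(0,\infty]$, then $r=\lambda^{-1/\gamma}$. Thus stationary linear policies have excess cost bounded away from zero whenever $\gamma>1$.

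*Proof.* Note that $d\to\infty$.

*Upper bound.* Let $r$ be regular and $\Psi(r)<\infty$. Take $\varphi$ from Lemma 6 with $\|\varphi\|^2$ arbitrarily close to $\Psi(r)$. If $r=1$, then $\varphi_m\in H^2$. If $r<1$, then $\varphi_m$ is analytic on a closed disc of some radius $r'\in(r,1)$, so

$$\|(\varphi_m)_{<d}\|^2=O\big((r')^{-2d}\big)=o(N).$$

In both cases (8) tends to $\|\varphi\|^2$.

*Lower bound.* Consider any sequence of stationary linear policies for which $\|\Phi\|^2/N$ converges to a finite limit. The $O(\cdot)$ constants below may depend on this sequence. Write $\Phi^{kl}$ for the blocks of $\Phi$, and set

$$
\varphi_N=\frac1N\sum_k\Phi^{kk},\qquad\text{so that}\qquad\|\varphi_N\|^2\le\|\Phi\|^2/N .
$$

We show that weak limits of $\varphi_N$ are feasible in (17).

Apply the matrix impulse $\nu^l=I$ to all members at once. Then $a^k=\sum_l\Phi^{kl}$, and $y^k=\bar y$ for every $k$. By Cauchy–Schwarz and (5),

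$$
\frac1N\sum_k\big(\|a^k\|^2+\|u^k\|^2\big)+\|\bar y\|^2=O(N). \tag{18}
$$

Now keep the signals $(U^k,Y^k)$ of one member and replace all other signals by zero. The new signals still satisfy $U\equiv\mathcal KY$, because $\mathcal K_{<d}$ is block diagonal. Their team coordinates therefore satisfy the policy equation modulo $z^d$. By (4), row $k$ of that equation reads, in terms of the original impulse responses,

$$
u^k\equiv\Phi^{kk}\bar y+e^k,\qquad e^k=-\frac1N\begin{bmatrix}I&-a^k\end{bmatrix}D\begin{bmatrix}u^k\\\bar y\end{bmatrix}. \tag{19}
$$

We claim that, for each fixed $j$, the coefficient $\bar y_j$ and the root mean squares over $k$ of $u^k_j$ and $a^k_j$ are $O(1)$. Assume this for all smaller indices, and let $x$ be the root mean square of $u^k_j$.

Since $(\Omega^{-1})_{21}(0)=0$, (5) gives $\bar y_j=O(1)$. By (4), the root mean square of $a^k_j$ is $O(1+x)$. Coefficient $j$ of $a^kD_{21}u^k$ involves only smaller indices, because $D_{21}(0)=0$. Each factor is at most $\sqrt N$ times its root mean square, so this coefficient has root mean square $O(\sqrt N)$. Thus (19) gives

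$$x\le O(1)+O\big((1+x)/N\big)+O(N^{-1/2}),$$

which proves the claim.

By the claim, each fixed coefficient of $\bar e$ is $O(1/N)$. By (18) and Cauchy–Schwarz, $\bar e$ is bounded in $L^1$ on the unit circle, so its coefficients are uniformly bounded. Hence $\bar e\to0$ locally uniformly in $|z|<1$.

Average (19) and use $\Omega_{21}\bar u+\Omega_{22}\bar y=I$. This gives

$$
Z(\varphi_N)\bar y+\Omega_{21}\bar e-I\equiv0 .
$$

By (18), all coefficients of the left side are uniformly $O(\sqrt N)$. Its value at $z$ is therefore $O\big(\sqrt N|z|^d/(1-|z|)\big)$, which tends to zero locally uniformly in $|z|<r$.

It follows that $Z(\varphi_N)$ is invertible on each compact subset of this disc for large $N$. By Hurwitz's theorem, every weak limit $\varphi$ is feasible in (17). Hence

$$\Psi(r)\le\|\varphi\|^2\le\lim\|\Phi\|^2/N .\qquad∎$$

## IV. Examples

### A. Example 1

For $\lambda>1$, consider the scalar team

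$$
X^k_{t+1}=\lambda\bar X_t+\bar U_t+W^k_t,\qquad Y^k_t=X^k_t+V^k_t,
$$

with $Q=R=1$ and $\Sigma_W=\Sigma_V=1/2$. Here $\Gamma=I$ and $\rho(A_{\rm cl})=\lambda$. Up to a factor without zeros or poles in the closed disc, $Z(\varphi)$ equals

$$f=1-\lambda z-z\varphi.$$

Every $r\in(0,1]$ is regular.

**Corollary 8 (Closed Form).** *For this team, suppose $d/d^*\to\gamma\in(0,\infty)$. Let $r=\lambda^{-1/\gamma}$, and let $n$ be an integer nearest to $\gamma/2$. Then*

$$
\mathcal E_{\rm s}(N,d)\to\lambda^2-1+r^{-2n}-\lambda^2r^{2n}-2n\lambda(r^{-1}-r). \tag{20}
$$

*If $d/d^*\to\infty$, or if nothing is shared, then*

$$
\mathcal E_{\rm s}(N,d)\to\lambda^2-1-2\lambda\log\lambda. \tag{21}
$$

*Proof.* By Theorem 7, we must minimize

$$\|\varphi\|^2=\lambda^2-1+\|f\|^2+2\lambda f'(0)$$

over real $f\in H^2$ with $f(0)=1$ and no zeros in $|z|<r$. The feasible functions

$$
f=(1-\lambda r^{2n}z)\Big(\frac{1-z/r}{1-rz}\Big)^n\quad(r<1),\qquad
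f=(1-z)\,\lambda^{-z/(1-z)}\quad(r=1) \tag{22}
$$

give the values (20) and (21). It remains to prove the lower bounds.

Let $f_o$ be the outer factor of $f$, normalized by $f_o(0)=1$, and put $\sigma=-f_o'(0)$. Clearly $\|f_o\|^2\ge1+\sigma^2$. We also have the classical bound (compare [15])

$$\|f_o\|^2\ge2e^{\sigma-1}. \tag{23}$$

To check it, let $w=|1-z|^2$ on the unit circle with normalized measure. Then $\int w=2$, $\int w\log|f_o|=\sigma$ and $\int w\log w=2$. Integrate the inequality $s\ge t+t\log(s/t)$ with $s=|f_o|^2$ and $t=e^{\sigma-1}w$.

Let $\ell=\log(1/r)$. For $M=j\ell+x$, with $j$ a nonnegative integer and $0\le x<\ell$, define

$$h(M)=2j\sinh\ell+2\sinh x.$$

If $r=1$, put $h(M)=2M$ and $x=0$. By convexity of $\sinh$, the function $h$ is superadditive and satisfies $h(M)\ge2M$.

The inner factor of $f$ consists of a Blaschke product and a singular factor [18]. Its zeros have moduli $e^{-x_i}$ with $x_i\le\ell$. Let $\mu$ be its singular mass and put $M=\sum_ix_i+\mu$. Taking the logarithmic derivative of the factorization at zero gives

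$$
\|f\|^2=e^{2M}\|f_o\|^2,\qquad-f'(0)\le\sigma+2\sum_i\sinh x_i+2\mu\le\sigma+h(M).
$$

If $\sigma>1$, (23) allows us to replace $(M,\sigma)$ by $(M+(\sigma-1)/2,\,1)$ in the resulting bound. Therefore

$$
\|f\|^2+2\lambda f'(0)\ge\min_{M\ge0,\ \sigma\le1}\Big\{e^{2M}(1+\sigma^2)-2\lambda\big(\sigma+h(M)\big)\Big\}.
$$

The best choice of $\sigma$ is $\min\{1,\lambda e^{-2M}\}$. The resulting function of $M$ is nonincreasing for $2M\le\log\lambda$. For $2M\ge\log\lambda$ it equals

$$e^{2M}-\lambda^2e^{-2M}-2\lambda h(M),$$

with right derivative $4\lambda\big(\cosh(2M-\log\lambda)-\cosh x\big)$.

If $r=1$, the minimum is at $2M=\log\lambda$, which gives (21). If $r<1$, the derivative has the sign of $2j\ell+x-\gamma\ell$, and this quantity increases with $M$. The minimum is at

$$
M=\begin{cases}n\ell,&2n-1\le\gamma\le2n,\\(\gamma-n)\ell,&2n\le\gamma\le2n+1.\end{cases}
$$

Substitution gives (20) in both cases. ∎

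The optimizer (22) changes form at the delays $d^*,3d^*,5d^*,\dots$. Its private gains leave the mean loop with $n$ unstable poles at $1/r$. The rate $1/r$ is the one that amplifies a fluctuation of size $N^{-1/2}$ to order one in $d$ steps, just as the shared data arrive.

### B. Example 2

The three-member system in [1] has the form (1) with

$$A=0.9,\quad B=-0.4,\quad A_m=1.44,\quad B_m=2.6,\quad C=C_m=1,$$

and $Q=1$, $R=0.04$, $\Sigma_W=4$, $\Sigma_V=0.5$. Keep these values and let $N$ grow. Then $K\approx1.853$, $K_f\approx0.897$, and

$$
A_{\rm cl}\approx\begin{bmatrix}5.762&0.495\\0.142&0.016\end{bmatrix},\qquad\lambda\approx5.77,\qquad d^*\approx0.285\log N .
$$

Open-loop instability is not needed for a threshold. Replacing $A_m$ by $0$ makes the plant stable and still gives $\lambda\approx4.34$. In that case the instability is created entirely by the members' use of their private information.

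## V. Conclusion

For large regular mean-field LQG teams with $\lambda>1$, shared information changes the order of the optimal excess cost only if its delay is at most about $\log N/(2\log\lambda)$. When the delay is at most a fixed fraction of this value, no joint, nonlinear or time-varying change to the baseline (3) removes more than a vanishing fraction of its excess cost. Beyond the threshold, every choice of stationary private gains leaves a positive loss, while a periodic policy without communication has the optimal order $1/\log N$.

We have not determined the leading constant in Theorem 4(b), the fine behavior when $d/d^*\to1$, or the stationary limit at the finitely many nonregular radii. The proofs also rely on independent noises and on coupling through averages.

## Acknowledgement of Language Model Usage

This paper, including its proofs, was produced by the language model Claude.
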